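# The Limit Law of the Noisy Randomized Kaczmarz Algorithm Is Smooth for Every Small Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With noisy measurements and a constant step size $\eta$, the relaxed randomized Kaczmarz algorithm converges only in distribution. We ask whether the limit law has a density when the measurement vectors and the noise take finitely many values. In dimension one this is the classical problem of Bernoulli convolutions. In every dimension $d\ge2$ we show that the answer is yes for every sufficiently small $\eta$, provided that the measurement vectors span the space and do not split into orthogonal families. The number of continuous derivatives is at least of order $1/\eta$. No step size is exceptional, and no arithmetic condition is imposed on the data. When all measurements are noisy, the rescaled density converges to a Gaussian density with all derivatives. We also determine how closely the iterates approach the least squares solution almost surely.

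**Keywords:** relaxed randomized Kaczmarz algorithm, stationary distribution, self-affine measure, spectral gap, local limit theorem

## 1. Introduction

The method of Kaczmarz (1937) solves a linear system by projecting onto one hyperplane at a time. With randomly chosen equations it converges exponentially fast for consistent systems (Strohmer and Vershynin, 2009), while noise leaves a persistent error (Needell, 2010). We study the relaxed version in the sampling model of Lin and Zhou (2015), with a constant step size.

**Definition 1** *Let $\{z_t=(\psi_t,\widetilde y_t)\}_t$ be independent samples from a probability measure $\rho$ on $\mathbb S^{d-1}\times\mathbb R$. Given $x_1\in\mathbb R^d$ and $0<\eta<1$, set*
$$x_{t+1}=x_t+\eta\{\widetilde y_t-\langle\psi_t,x_t\rangle\}\psi_t=L_{\psi_t}x_t+\eta\widetilde y_t\psi_t,\qquad L_\psi:=I-\eta\psi\psi^T.\tag{1}$$

Lin and Zhou (2015) proved that, in the presence of noise, mean square convergence requires step sizes tending to zero. Such schedules were optimized by Marshall and Mickelin (2023) and Whiting (2026). For a constant step size, the law of $x_t$ instead converges to a stationary measure $\mu_\eta$. Moment expansions (Dieuleveut et al., 2020) and weak Gaussian limits as $\eta\to0$ (Pflug, 1986; Chen et al., 2022) are known for measures of this kind. These results do not tell whether $\mu_\eta$ lives on a set of volume zero.

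This paper addresses that question. We assume throughout that $\rho$ has **finite support**. Every iterate is then a discrete random vector, so any smoothness must be created by the iteration.

Our first goal is to show that $\mu_\eta$ has a smooth density for every small $\eta$ when the measurement directions interact. Our second goal is to strengthen the weak Gaussian limit to convergence of densities.

## 2. Main Results

Let $\Psi$ be the support of the law of $\psi$, and let $\mathsf C=\mathbb E[\psi\psi^T]$.

**Definition 2** *A vector $\psi\in\Psi$ is noisy if $\rho$ has atoms $(\psi,\widetilde y)$ and $(\psi,\widetilde y')$ with $\widetilde y\ne\widetilde y'$. The measure $\rho$ is noisy if some $\psi\in\Psi$ is noisy. It is irreducible if $\Psi$ spans $\mathbb R^d$ and is not a union of two nonempty, mutually orthogonal sets.*

If $\Psi$ spans $\mathbb R^d$, the least eigenvalue $c_\rho$ of $\mathsf C$ is positive, and
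$$\mathbb E\|L_\psi x\|^2=\|x\|^2-\eta(2-\eta)x^T\mathsf Cx\le(1-c_\rho\eta)\|x\|^2.\tag{2}$$
Thus (1) contracts the quadratic Wasserstein distance, and the law of $x_t$ converges to a unique stationary law $\mu_\eta$, which has a finite second moment. Write $\mathrm e(t)=e^{2\pi it}$ and $\widehat\mu_\eta(k)=\int\mathrm e(\langle k,x\rangle)\,d\mu_\eta(x)$. Our first main result is proved in Sections 4 and 5.

**Theorem 3** *Let $d\ge2$, and let $\rho$ be noisy and irreducible. There are $\eta_0,c_0>0$, depending only on $\rho$, such that for every $0<\eta\le\eta_0$,*
$$\int_{\mathbb R^d}(1+\|k\|)^{2c_0/\eta}\,|\widehat\mu_\eta(k)|^2\,dk<\infty.$$
*Consequently $\mu_\eta$ has a density $p_\eta$ with bounded continuous derivatives of every order less than $c_0/\eta-d/2$.*

We take $\eta_0$ so small that $c_0/\eta_0>d/2$. Let $x^*=\mathsf C^{-1}\mathbb E[\widetilde y\psi]$ be the least squares solution, and put
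$$\Sigma=\mathbb E\big[(\widetilde y-\langle\psi,x^*\rangle)^2\psi\psi^T\big],\qquad V=\int_0^\infty e^{-t\mathsf C}\,\Sigma\,e^{-t\mathsf C}\,dt.$$
Our second main result, proved in Section 5, is a local limit theorem.

**Theorem 4** *Let $d\ge2$, let $\rho$ be irreducible, and let every $\psi\in\Psi$ be noisy. As $\eta\to0$, the function $w\mapsto\eta^{d/2}p_\eta(x^*+\sqrt\eta\,w)$ converges uniformly to the density of $N(0,V)$, and so do its derivatives of each fixed order. In particular, the total variation distance between $\mu_\eta$ and $N(x^*,\eta V)$ tends to zero.*

Our last result, proved in Section 6, concerns a single run.

**Theorem 5** *Under the assumptions of Theorem 3, let $\eta\le\eta_0$, $x\in\mathbb R^d$ and $0<\epsilon<1$.*

*(A) Almost surely, $\lim_{t\to\infty}t^{(1+\epsilon)/d}\|x_t-x\|=\infty$.*

*(B) If $p_\eta(x)>0$, then almost surely $\liminf_{t\to\infty}t^{(1-\epsilon)/d}\|x_t-x\|=0$.*

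Under the assumptions of Theorem 4, part (B) applies to $x=x^*$ for all small $\eta$. Three examples explain the hypotheses.

**Example 1** *In $\mathbb R^2$, choose between any two unit vectors that are neither parallel nor orthogonal, and let $\widetilde y$ be an independent fair sign. All three theorems apply, with $x^*=0$ and $V=I/2$.*

**Example 2** *If the two vectors are orthogonal, each coordinate of $\mu_\eta$ along them is distributed as $\eta\sum_{j\ge0}\pm(1-\eta)^j$. This is a Bernoulli convolution. Removing irreducibility from Theorem 3 would therefore prove that all Bernoulli convolutions with parameter near $1$ are absolutely continuous.*

**Example 3** *If $\rho$ has $m$ atoms and $m(1-\eta)<1$, then $\mu_\eta$ is singular. Indeed, the images of a ball $B$ under all $t$-step maps have total volume at most $(m(1-\eta))^t\operatorname{vol}(B)$, while their union has $\mu_\eta$-measure at least $\mu_\eta(B)$. So the step size must be restricted.*

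## 3. Connections to Self-Affine Measures

The law $\mu_\eta$ is a self-affine measure whose maps contract on average. Camuto et al. (2021) used this viewpoint for stochastic gradient methods.

Bernoulli convolutions are absolutely continuous for almost every parameter in $(1/2,1)$ (Solomyak, 1995) and for explicit algebraic parameters near $1$ (Varjú, 2019). They are singular at reciprocals of Pisot numbers (Erdős, 1939). To our knowledge, absolute continuity on a whole interval of parameters remains open.

The closest result to Theorem 3 that we know is due to Lindenstrauss and Varjú (2016). They obtain smooth densities for self-similar measures in $d\ge3$ with contraction ratios near $1$. They assume a spectral gap for the rotation parts, which is known for dense subgroups with algebraic entries. The criterion of Kittle and Kogler (2024) requires quantitative separation of the compositions. The high frequency spectral gaps of Bourgain (2012) and Boutonnet et al. (2017) use algebraic entries. Li and Sahlsten (2020) prove power Fourier decay for self-affine measures without arithmetic assumptions, but with an unspecified exponent that does not yield a density. Theorem 3 gives a density for arbitrary real data and a full interval of step sizes.

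Our proof borrows several ideas.

- Deriving smoothness from a high frequency gap follows Bourgain (2012) and Lindenstrauss and Varjú (2016).
- Excluding almost invariant measures on frequencies follows the work on relative property (T) by Burger (1991), Shalom (1999) and Kassabov (2007).
- The passage from valuations to a large ball of exponents is modelled on Bieri and Strebel (1980).
- Lemma 7 plays the role that almost laws play in the proof by Chen et al. (2021) of Breuillard's height gap theorem.
- Inserting matrices in general position, as in Lemma 8, goes back to Abels et al. (1995).

## 4. Almost Invariant Measures in the Plane

Fix $h\in(0,1)$, which will be the squared inner product of two measurement vectors. Put
$$A_1=\begin{pmatrix}\lambda&u\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\1&\lambda\end{pmatrix},\qquad u=h(1-\lambda)^2.$$
These matrices act from the right on row vectors $k=(k_1,k_2)$. We write $\nu A$ for the image of a measure $\nu$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. Constants in this section depend only on $h$.

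**Proposition 6** *There are $\eta_h,C_h>0$ with the following property. Let $0<\eta\le\eta_h$ and $\lambda=1-\eta$. If a finite measure $\nu$ on $\mathbb R^2$ satisfies*
$$\|\nu A_i-\nu\|_{TV}\le\varepsilon\quad(i=1,2),\qquad\int\|k_1\|_{\mathbb T}\,d\nu\le\varepsilon,$$
*then $\nu\{|k_1|\ge\exp(C_h\log^2(1/\eta))\}\le C_h\varepsilon$.*

We shall construct a function of $k$ that decreases with probability at least $2/3$ under a symmetric random product of $A_1^{\pm1},A_2^{\pm1}$. An almost invariant measure can give only little mass to the region where this happens.

### 4.1 The Step Size as an Indeterminate

Until Subsection 4.4, $\lambda$ is an indeterminate. Let
$$R=\mathbb Z[\lambda,\lambda^{-1},u]\subset\mathbb R[\lambda,\lambda^{-1}],\qquad\Gamma=\langle A_1,A_2\rangle\subset GL_2(R).$$
For the standard columns $e_1,e_2$ we have
$$\lambda^{\pm1}e_1=A_1^{\pm1}e_1,\qquad e_2=(A_2-I)e_1,\qquad ue_1=(A_1-I)(A_2-I)e_1.$$
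Since scalars commute with $\Gamma$, it follows that
$$R^2\text{ is the integer span of }\Gamma e_1.\tag{3}$$

Set $s_0=2-\lambda-\lambda^{-1}$, $s_1=-u/\lambda=hs_0$ and $s_2=s_0-s_1$. These are nonzero elements of $R$. Direct multiplication shows that
$$W_0=\lambda A_1^{-2},\qquad W_1=\lambda^{-1}A_1A_2,\qquad W_2=A_1^{-1}A_2$$
satisfy $\det W_j=1$ and $\operatorname{tr}W_j=2-s_j$.

By a *place* we mean a unital homomorphism from $R$ to a field $F$ of one of two kinds:

- $F=\mathbb C$ with its usual absolute value, in which case we set $\kappa=2$;
- $F$ is algebraically closed with an ultrametric absolute value, in which case we set $\kappa=1$.

We suppress the homomorphism from the notation. For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry. Let $\Lambda\ge1$ be the largest absolute value of an eigenvalue of $W_0,W_1,W_2$, and put $H=\kappa\Lambda$.

The eigenvalues of $W_0$ are $\lambda^{\pm1}$, and $u=\lambda(\operatorname{tr}W_1-2)$. Hence each $f\in R$ has a constant $C_f\ge0$ such that
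$$|f|\le H^{C_f}\quad\text{at every place.}\tag{4}$$

**Lemma 7** *There are $c\in(0,1]$ and a nonzero $D_0\in R$, vanishing at $\lambda=1$, such that $|D_0|\le1/2$ at every complex place with $\Lambda\le1+c$.*

**Proof** We use the pigeonhole argument of Bloch and Pólya (1932). There are $2^{j^3}$ polynomials of degree less than $j^3$ with coefficients in $\{0,1\}$. The list of their first $4j$ Taylor coefficients at $1$ takes at most $(j^3+1)^{16j^2}$ values. For large $j$, two lists agree and $j^3\le4^{j-1}$. The difference is a nonzero polynomial $(1-X)^{4j}Q(X)$, with $Q\in\mathbb Z[X]$, of modulus at most $4^{j-1}$ on the unit circle.

Set $D_0=(s_1s_2)^jQ(\lambda)$. Regard this expression and $\Lambda$ as functions of $(\lambda,u)\in(\mathbb C\setminus\{0\})\times\mathbb C$. If $\Lambda=1$, then $|\lambda|=1$, the numbers $s_1,s_2$ are real and nonnegative, and $s_1+s_2=|1-\lambda|^2$. Thus $s_1s_2\le|1-\lambda|^4/4$, and $|D_0|\le1/4$. The function $\Lambda$ is continuous with compact sublevel sets, so the claim follows. ■

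### 4.2 Uniform Expansion

**Lemma 8** *There are a nonzero $D_1\in R$, vanishing at $\lambda=1$, and a finitely supported probability measure $\mathfrak m$ on $\Gamma$, invariant under inversion, with the following property. At every place with $H>1$ and $|D_1|\ge H^{-1}$, every row vector $\xi\in F^2$ satisfies*
$$\mathfrak m\{\gamma:|\xi\gamma|\ge H^2|\xi|\}\ge2/3.$$

**Proof** Over $\mathbb R(\lambda)$, the matrices $P_i=(I-A_i)/(1-\lambda)$ and $P_i'=I-P_i$ are complementary projections of rank one. For $1\le j\le36$, put
$$S_j=A_1^jA_2^{2j}=P_1'P_2'+\lambda^jP_1P_2'+\lambda^{2j}P_1'P_2+\lambda^{3j}P_1P_2.$$
The four products of projections have traces $h,1-h,1-h,h$, so they are nonzero. Multiplying a linear relation by the projections on both sides shows that they are linearly independent. By Vandermonde's determinant, any four of the $S_j$ form a basis of the $2\times2$ matrices. So do any four of the $S_j^{-1}$, because the adjugate is a linear bijection on these matrices. Let $\Delta\in R\setminus\{0\}$ be the product of the $4\times4$ determinants of all these bases.

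Set $D_1=\Delta D_0^b$, with an integer $b\ge1$ such that $4^{C_\Delta}2^{-b}<1/4$. Consider a place with $H>1$ and $|D_1|\ge H^{-1}$. It cannot be a complex place with $\Lambda\le1+c$, since there $H\le4$ and $|D_1|<1/4$. Therefore $\Lambda\ge H^{c'}$ for a constant $c'>0$.

By (4) and $|D_1|\ge H^{-1}$, each determinant in $\Delta$ has absolute value at least $H^{-C}$. By Cramer's rule, each matrix unit $E_{pq}$ is a combination of any four $S_j$ with coefficients bounded by a fixed power of $H$. For every matrix $W$ we have $|\xi||W|=\max_{p,q}|\xi E_{pq}W|$. Hence there is a constant $C_1$ such that, for each $\xi$ and $W$,
$$|\xi S_jW|\ge H^{-C_1}|\xi||W|\quad\text{for all but at most three }j.\tag{5}$$
The same holds with $S_j^{-1}$ in place of $S_j$.

Choose an integer $M$ with $c'M\ge4C_1+5$. With independent indices uniform on $\{1,\dots,36\}$, let
$$\gamma=S_{j_0}W_0^M\,S_{j_1}W_1^M\,S_{j_2}W_2^M\,S_{j_3}.$$
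The scalar factors in $W_0$ and $W_1$ cancel, so $\gamma\in\Gamma$. The spectral radius of a matrix $W$ is at most $\kappa|W|$, so $\prod_j|W_j^M|\ge H^{-3}\Lambda^M$.

Apply (5) four times from left to right, the last time with $W=I$. With probability at least $1-4\cdot3/36=2/3$,
$$|\xi\gamma|\ge H^{-4C_1-3}\Lambda^M|\xi|\ge H^2|\xi|.$$
The same argument applies to $\gamma^{-1}$. Let $\mathfrak m$ be the average of the laws of $\gamma$ and $\gamma^{-1}$. ■

### 4.3 Descent Identities

We next turn Lemma 8 into finitely many identities with integer coefficients, which can be read modulo one.

Let $g_1=D_1$, $g_2=\lambda$ and $g_3=u$. Let $g_4,\dots,g_n$ list the nonzero determinants $\det(v,v')$, where $v,v'$ range over $e_1,e_2$ and the columns of the matrices in $\operatorname{supp}\mathfrak m$. Write $g^\alpha=\prod_jg_j^{\alpha_j}$ for $\alpha\in\mathbb Z^n$. Fix an integer $B\ge1+C_{g_2\cdots g_n}$, and set
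$$D=g_1^Bg_2\cdots g_n,\qquad\zeta=(B,1,\dots,1)\in\mathbb R^{n+1}.$$
By (4),
$$\kappa|D|\ge1\quad\Longrightarrow\quad|D_1|\ge H^{-1}.\tag{6}$$

Let $\mathcal I\subset\operatorname{supp}\mathfrak m$ and $i\in\{1,2\}$. A *descent identity* for $(\mathcal I,i)$ is an identity in $\mathbb R(\lambda)^2$ of the form
$$q\,e_i=\sum_l\pm\,g^{\alpha_l}\gamma_le_{i_l},\qquad q\in\mathbb N,\quad\alpha_l\in\mathbb Z^n,\quad\gamma_l\in\mathcal I\cup\{I\},\tag{7}$$
together with real numbers $\beta_l$ satisfying $\sum_l2^{-\beta_l}\le q$. The sum is finite and may repeat terms. We call the vectors $(\alpha_l,\beta_l)\in\mathbb R^{n+1}$ its *moves*.

Let $\Omega$ be the compact set of unit vectors $\omega=(\omega',\omega_0)\in\mathbb R^n\times\mathbb R$ with $\omega_0\ge0$ and $\langle\omega,\zeta\rangle\ge0$.

**Lemma 9** *There are $\delta>0$ and a finite list of descent identities with the following property. For all $\omega\in\Omega$, $i\in\{1,2\}$ and $\mathcal I$ with $\mathfrak m(\mathcal I)>1/3$, the list contains an identity for $(\mathcal I,i)$ such that every move has inner product less than $-\delta$ with $\omega$, and such that $q=1$ if $\omega_0=0$.*

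We use the following form of Theorem 1.2.1 of Berkovich (1990). If a commutative unital ring has a submultiplicative seminorm with $\|1\|_*=1$, then it has a multiplicative seminorm $|\cdot|\le\|\cdot\|_*$ with $|1|=1$.

**Proof** For a given identity and $\delta$, the required conditions are open in $\omega$. By compactness it suffices to treat a single triple $(\omega,\mathcal I,i)$ and obtain negative inner products.

Put $w(\alpha)=2^{\langle\omega',\alpha\rangle/\omega_0}$ if $\omega_0>0$, and $w(\alpha)=2^{\langle\omega',\alpha\rangle}$ if $\omega_0=0$. It is enough to find (7) with
$$\sum_lw(\alpha_l)<q\quad\text{if }\omega_0>0,\qquad\quad q=1\text{ and }\max_lw(\alpha_l)<1\quad\text{if }\omega_0=0.\tag{8}$$
Indeed, in the first case we take $2^{-\beta_l}$ slightly larger than $w(\alpha_l)$. In the second we take all $\beta_l$ large.

If $\omega_0>0$, define on $\mathbb Q[g_1^{\pm1},\dots,g_n^{\pm1}]\subset\mathbb R(\lambda)$ the seminorm
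$$\|f\|_*=\inf\Big\{q^{-1}\sum_lw(\alpha_l):\ q\in\mathbb N,\ qf=\sum_l\pm g^{\alpha_l}\Big\}.$$
If $\omega_0=0$, define on $\mathbb Z[g_1^{\pm1},\dots,g_n^{\pm1}]$ the seminorm
$$\|f\|_*=\inf\Big\{\max_lw(\alpha_l):\ f=\sum_l\pm g^{\alpha_l}\Big\}.$$
Both are submultiplicative, and both rings contain $R$. If $\|1\|_*<1$, multiplying a suitable representation by $e_i$ gives (7) and (8) with all $\gamma_l=I$.

Otherwise $\|1\|_*=1$, and we take a multiplicative seminorm $|\cdot|\le\|\cdot\|_*$. Applying the inequality to $g^\alpha$ and $g^{-\alpha}$ gives $|g^\alpha|=w(\alpha)$. There are two cases.

- If $\omega_0>0$, the same reasoning shows that $|\cdot|$ is the usual absolute value on $\mathbb Q$. By Ostrowski's theorem it comes from a homomorphism to $\mathbb C$. We obtain a complex place with $H\ge2$ and $2|D|=2^{\langle\omega,\zeta\rangle/\omega_0}\ge1$.
- If $\omega_0=0$, then $|\cdot|\le1$ on $\mathbb Z$, so it is ultrametric. Dividing by its kernel and extending to an algebraic closure of the fraction field gives a place with $|D|=2^{\langle\omega,\zeta\rangle}\ge1$. Here too $H>1$. Otherwise (4) would make all coordinates of $\omega'$ nonpositive, and $\langle\omega,\zeta\rangle\ge0$ would force $\omega=0$.

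In both cases (6) allows us to apply Lemma 8.

Among the columns of the matrices in $\mathcal I$, choose $v,v'$ maximizing $|\det(v,v')|$. The maximum is positive, since these matrices are invertible over $R$. Consider the linear forms
$$\xi=\frac{\det(\,\cdot\,,v')}{\det(v,v')},\qquad\xi'=\frac{\det(v,\,\cdot\,)}{\det(v,v')}.$$
Maximality gives $|\xi\gamma|,|\xi'\gamma|\le1$ for all $\gamma\in\mathcal I$. Since $\mathfrak m(\mathcal I)>1/3$, Lemma 8 yields $|\xi|,|\xi'|\le H^{-2}$.

Now $e_i=\xi(e_i)v+\xi'(e_i)v'$. Each nonzero coefficient is a monomial $g^\alpha$ with $w(\alpha)\le H^{-2}$. This is (7) with $q=1$, and (8) holds in both cases. ■

### 4.4 A Level Function

We now substitute $\lambda=1-\eta$. Each $g_j$ is a nonzero real Laurent polynomial, and $D$ vanishes at $\lambda=1$. Hence, for $\eta_h$ small enough and every $0<\eta\le\eta_h$, the resulting real numbers satisfy
$$g_j\ne0\quad(1\le j\le n),\qquad\eta^C\le|D|\le1/2.\tag{9}$$
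The identities of Lemma 9 thus become identities in $\mathbb R^2$. Their moves and integers $q$ do not depend on $\eta$. Fix $r>0$ such that $2r\delta$ exceeds the squared length of every move, and $2^{-r}q\le1/2$ for every $q$ in the list.

For $k\in\mathbb R^2$, define a closed set and a Borel function by
$$\mathcal B(k)=\Big\{(\alpha,a)\in\mathbb Z^n\times\mathbb R:\ \max_{i=1,2}\|g^\alpha k_i\|_{\mathbb T}\ge2^{-a}\Big\},$$
$$N(k)=\inf\{t\ge r:\operatorname{dist}(t\zeta,\mathcal B(k))\le r\}\in[r,\infty].$$
So $N(k)$ is the first time at which a ball of radius $r$, sliding in direction $\zeta$, meets $\mathcal B(k)$.

**Lemma 10** *If $r<N(k)<\infty$, then $\mathfrak m\{\gamma:N(k\gamma)<N(k)\}\ge2/3$.*

**Proof** Let $t=N(k)$. By continuity, $\operatorname{dist}(t\zeta,\mathcal B(k))=r$. Write a nearest point as $(\alpha,a)=t\zeta+r\omega$, and choose $i$ maximizing $\|g^\alpha k_i\|_{\mathbb T}$.

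The nearest point lies outside the balls at slightly earlier times, so $\langle\omega,\zeta\rangle\ge0$. Increasing the last coordinate preserves $\mathcal B(k)$, so $\omega_0\ge0$. Thus $\omega\in\Omega$.

Suppose that $\mathcal I=\{\gamma\in\operatorname{supp}\mathfrak m:N(k\gamma)\ge t\}$ has measure greater than $1/3$. Take the identity that Lemma 9 supplies for $(\omega,\mathcal I,i)$. We claim that
$$\|qg^\alpha k_i\|_{\mathbb T}\ge q2^{-a}.$$
This is clear if $q=1$. If $q>1$, then $\omega_0>0$, so decreasing $a$ slightly would bring the point closer to $t\zeta$. Hence $\|g^\alpha k_i\|_{\mathbb T}=2^{-a}$. Since $a\ge r$, we have $q2^{-a}\le1/2$, and the claim follows.

Multiply (7) on the left by $g^\alpha k$. By the triangle inequality and $\sum_l2^{-\beta_l}\le q$, some $l$ satisfies
$$\|g^{\alpha+\alpha_l}k\gamma_le_{i_l}\|_{\mathbb T}\ge2^{-a-\beta_l}.$$
So $(\alpha+\alpha_l,a+\beta_l)\in\mathcal B(k\gamma_l)$. Its squared distance from $t\zeta$ is less than $r^2-2r\delta+\|(\alpha_l,\beta_l)\|^2<r^2$. Therefore $N(k\gamma_l)<t$, which contradicts $\gamma_l\in\mathcal I\cup\{I\}$. ■

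**Proof of Proposition 6** If $\gamma$ is a word of length $j$ in $A_1^{\pm1},A_2^{\pm1}$, then $\|\nu\gamma-\nu\|_{TV}\le j\varepsilon$. By (3), each fixed $v\in R^2$ therefore satisfies $\int\|kv\|_{\mathbb T}\,d\nu\le C_v\varepsilon$, with $C_v$ independent of $\eta$.

The ball of radius $r$ about $r\zeta$ contains only finitely many exponents $\alpha$. They are all nonnegative, so $g^\alpha\in R$, and $a\le2r$ on this ball. Markov's inequality gives $\nu\{N=r\}\le C\varepsilon$.

Let $E=\{r<N<\infty\}$. Using Lemma 10, then almost invariance and the symmetry of $\mathfrak m$, and then Lemma 10 again, we get
$$\begin{aligned}\tfrac23\nu(E)&\le\sum_\gamma\mathfrak m(\gamma)\,\nu\{k:N(k\gamma)<N(k)<\infty\}\\&\le\sum_\gamma\mathfrak m(\gamma)\,\nu\{k:N(k)<N(k\gamma)<\infty\}+C\varepsilon\\&\le\tfrac13\nu(E)+\nu\{N=r\}+C\varepsilon.\end{aligned}$$
Hence $\nu\{N<\infty\}\le C\varepsilon$.

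Finally, let $J=r+\log_2(2/|D|)$ and suppose that $|k_1|\ge|D|^{-J}$. The least integer $j$ with $|D^jk_1|\le1/2$ satisfies $j>J$ and
$$\|D^jk_1\|_{\mathbb T}>|D|/2\ge2^{-j}.$$
Thus $j\zeta\in\mathcal B(k)$, and $N(k)<\infty$. By (9), $|D|^{-J}\le\exp(C_h\log^2(1/\eta))$. ■

## 5. Smoothness of the Limit Law

In this section $\lambda=1-\eta$, and constants are independent of $\eta$.

### 5.1 A Spectral Gap at High Frequencies

For an atom $z=(\psi,\widetilde y)$, define
$$U_zf(k)=\lambda^{1/2}\,\mathrm e(\eta\widetilde y\langle k,\psi\rangle)\,f(L_\psi k),\qquad\mathcal P=\sum_z\rho(z)U_z.$$
Each $U_z$ is unitary on $L^2(\mathbb R^d)$, because $\det L_\psi=\lambda$. Stationarity and the definition of $L_\psi$ give, pointwise,
$$\widehat\mu_\eta=\lambda^{-1/2}\mathcal P\widehat\mu_\eta,\qquad\lambda\|k\|\le\|L_\psi k\|\le\|k\|.\tag{10}$$

**Proposition 11** *Under the assumptions of Theorem 3, there are $\ell\in\mathbb N$ and $C,\eta_0>0$ such that, with $K_\eta=\exp(C\log^2(1/\eta))$,*
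$$\|\mathcal P^\ell f\|_2\le\tfrac12\|f\|_2$$
*whenever $0<\eta\le\eta_0$ and $f\in L^2(\mathbb R^d)$ is supported in $\{\|k\|\ge K_\eta\}$.*

**Proof** The constants below do not depend on $\ell$. Let $\|f\|_2=1$, $f_j=\mathcal P^jf$ and $d\nu=\ell^{-1}\sum_{j=1}^\ell|f_j|^2\,dk$. By (10), $\nu$ is supported in $\{\|k\|\ge K_\eta\}$. Its mass is at least $\|f_\ell\|_2^2$.

*Almost invariance.* Sum the identity
$$\sum_z\rho(z)\|U_zf_j-f_{j+1}\|_2^2=\|f_j\|_2^2-\|f_{j+1}\|_2^2$$
over $j$. By the Cauchy–Schwarz inequality, every atom satisfies
$$\frac1\ell\sum_{j=0}^{\ell-1}\|U_zf_j-f_{j+1}\|_2\le C\ell^{-1/2}.\tag{11}$$
The map $L_\psi$ sends the measure $|U_zf_j|^2dk$ to $|f_j|^2dk$. Shifting the range of $j$ changes $\nu$ by at most $2/\ell$. Hence
$$\|(L_\psi)_*\nu-\nu\|_{TV}\le C\ell^{-1/2},\qquad\psi\in\Psi.\tag{12}$$

*Small phases.* Put $\phi(v)=\int\|\langle k,v\rangle\|_{\mathbb T}\,d\nu$. Take distinct atoms $z=(\psi,\widetilde y)$ and $z'=(\psi,\widetilde y')$, and let $v=\eta(\widetilde y'-\widetilde y)\psi$. Since $U_{z'}=\mathrm e(\langle k,v\rangle)U_z$,
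$$\|(\mathrm e(\langle k,v\rangle)-1)f_{j+1}\|_2\le\|U_zf_j-f_{j+1}\|_2+\|U_{z'}f_j-f_{j+1}\|_2.$$
Together with (11) and $4\|t\|_{\mathbb T}\le|\mathrm e(t)-1|$, this gives $\phi(v)\le C\ell^{-1/2}$.

For any $v$ and $\psi'\in\Psi$, (12) gives $\phi(L_{\psi'}v-v)\le2\phi(v)+C\ell^{-1/2}$, where $L_{\psi'}v-v=-\eta\langle v,\psi'\rangle\psi'$. By irreducibility, any two vectors of $\Psi$ are joined by a chain in $\Psi$ with nonzero consecutive inner products. So each $\psi\in\Psi$ has a multiple $v_\psi$ with
$$\|v_\psi\|\ge c\,\eta^{|\Psi|},\qquad\phi(v_\psi)\le C\ell^{-1/2}.$$

*Reduction to the plane.* Fix $\psi\in\Psi$. Since $d\ge2$, irreducibility provides $\psi'\in\Psi$ with $h=\langle\psi,\psi'\rangle^2\in(0,1)$. Put $v_1=v_\psi$ and $v_2=L_{\psi'}v_1-v_1$. Then
$$L_\psi v_1=\lambda v_1,\quad L_\psi v_2=h\eta^2v_1+v_2,\quad L_{\psi'}v_1=v_1+v_2,\quad L_{\psi'}v_2=\lambda v_2.$$
Thus $k\mapsto(\langle k,v_1\rangle,\langle k,v_2\rangle)$ carries the actions of $L_\psi,L_{\psi'}$ to those of $A_1,A_2$. Applying Proposition 6 to the image of $\nu$ gives
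$$\nu\big\{|\langle k,v_\psi\rangle|\ge\exp(C_h\log^2(1/\eta))\big\}\le C\ell^{-1/2}.$$
Because $\Psi$ spans $\mathbb R^d$, these finitely many sets cover $\{\|k\|\ge K_\eta\}$ when the constant in $K_\eta$ is large. Therefore $\|f_\ell\|_2^2\le C\ell^{-1/2}$, which is at most $1/4$ for a fixed large $\ell$. ■

### 5.2 Sobolev Regularity

**Proof of Theorem 3** Decrease $\eta_0$ so that $\lambda^\ell\ge1/2$. Write $K=K_\eta$, fix a finite $b'$, and put
$$G(b)=\int_{b\le\|k\|\le b'}|\widehat\mu_\eta|^2\,dk,\qquad I_\eta=\int_{K\le\|k\|\le2K}|\widehat\mu_\eta|^2\,dk.$$
Both are finite. By (10), on $\{\lambda^{-\ell}b\le\|k\|\le b'\}$ we have
$$\widehat\mu_\eta=\lambda^{-\ell/2}\,\mathcal P^\ell\big(\widehat\mu_\eta\mathbf 1_{\{b\le\|k\|\le b'\}}\big).$$
Proposition 11 yields $G(\lambda^{-\ell}b)\le G(b)/2$ for $b\ge K$. In particular $G(K)\le I_\eta+G(K)/2$. Hence $G(\lambda^{-j\ell}K)\le2^{1-j}I_\eta$ for all $j\ge0$, and we may let $b'\to\infty$.

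Set $c_0=\log(3/2)/(4\ell)$. For $0\le s\le c_0/\eta$, the bound $\lambda^{-1}\le e^{2\eta}$ gives $\lambda^{-2\ell s}\le3/2$. Summing over annuli,
$$\int_{\|k\|\ge K}\|k\|^{2s}|\widehat\mu_\eta|^2\,dk\le K^{2s}\sum_{j\ge0}(3/2)^{j+1}2^{1-j}I_\eta=12K^{2s}I_\eta.\tag{13}$$
The theorem follows from Plancherel's theorem and the Sobolev embedding. ■

### 5.3 The Local Limit Theorem

**Proof of Theorem 4** Let $\bar x$ have law $\mu_\eta$. Put $w=(\bar x-x^*)/\sqrt\eta$ and $\Phi_\eta(k)=\mathbb E\,\mathrm e(\langle k,w\rangle)$.

*Pointwise convergence.* This step is classical. With $\vartheta=\widetilde y-\langle\psi,x^*\rangle$ we have $\mathbb E[\vartheta\psi]=0$, and one iteration sends $w$ to $L_\psi w+\sqrt\eta\,\vartheta\psi$. Stationarity of $\mathbb E\|w\|^2$ gives $(2-\eta)\mathbb E[w^T\mathsf Cw]=\mathbb E\vartheta^2$, so the second moments are bounded. Taylor expansion of the stationarity equation then gives, for fixed $k$,
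$$\langle\mathsf Ck,\nabla\Phi_\eta(k)\rangle+2\pi^2(k^T\Sigma k)\,\Phi_\eta(k)=O(\sqrt\eta).$$
By the moment bound, the laws of $w$ are tight and the gradients converge along every weakly convergent subsequence. Each limit $\Phi$ therefore solves this equation with right side zero. Integrating along $t\mapsto e^{-t\mathsf C}k$ gives $\Phi(k)=\exp(-2\pi^2k^TVk)$. Hence $\Phi_\eta\to\Phi$ pointwise. Since all measurement vectors are noisy, $\Sigma$ and $V$ are positive definite.

*A uniform bound.* Let $\chi_\psi(t)=\mathbb E[\mathrm e(t\widetilde y)\mid\psi]$. The conditional variances are positive, so there are $c,\tau>0$ with $|\chi_\psi(t)|\le e^{-ct^2}$ for $|t|\le\tau$ and all $\psi\in\Psi$.

Set $k^{(1)}=k$ and $k^{(t+1)}=L_{\psi_t}k^{(t)}$. Iterating (10) gives
$$|\widehat\mu_\eta(k)|\le\mathbb E\prod_{t\ge1}\big|\chi_{\psi_t}(\eta\langle k^{(t)},\psi_t\rangle)\big|.$$
By (2), $\|k^{(t)}\|$ decreases to zero almost surely. Let $T$ be the first time at which $\eta\|k^{(T)}\|\le\tau$. Then $\|k^{(T)}\|\ge\min\{\|k\|,\tau/(2\eta)\}$, and telescoping gives
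$$\eta(2-\eta)\sum_{t\ge T}\langle k^{(t)},\psi_t\rangle^2=\|k^{(T)}\|^2.$$
Keeping only the factors with $t\ge T$, we obtain
$$|\widehat\mu_\eta(k)|\le\exp\big(-c'\min\{\eta\|k\|^2,1/\eta\}\big).\tag{14}$$

*Conclusion.* Fix $s\ge0$. On $\{\|k\|\le\eta^{-1/2}\}$, (14) bounds $|\Phi_\eta|$ by $e^{-c'\|k\|^2}$. On the complement, (13) and (14) give, for small $\eta$,
$$\int_{\|k\|>\eta^{-1/2}}\|k\|^{2s}|\Phi_\eta|^2\,dk\le CK_\eta^{2s+d}e^{-2c'/\eta}.$$
This tends to zero because $\log K_\eta=O(\log^2(1/\eta))$. Dominated convergence now shows that the rescaled densities converge in the Sobolev space of order $s$, for every $s$. The Sobolev embedding and Scheffé's lemma complete the proof. ■

## 6. Almost Sure Approach to a Point

**Proof of Theorem 5** Constants may now depend on $\eta$, $x$ and $x_1$. Run a stationary sequence $\bar x_t$ with the same samples as $x_t$. By (2), $\mathbb E\|x_t-\bar x_t\|^2\le Ce^{-ct}$. Since $p_\eta$ is bounded and continuous, for all small $r>0$ we have
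$$c\,p_\eta(x)r^d-Cr^{-2}e^{-ct}\le\mathbb P(\|x_t-x\|\le r)\le Cr^d+Cr^{-2}e^{-ct}.\tag{15}$$
With $r=t^{-(1+\epsilon/2)/d}$ the upper bound is summable. The Borel–Cantelli Lemma gives (A).

For (B), place $\lfloor2^j/j^2\rfloor$ disjoint blocks of $j^2$ steps in $[2^j,2^{j+1})$, and let $r=2^{-j(1-\epsilon/2)/d}$. On each block, run a copy of the algorithm started from $x_1$ with the samples of that block. The outputs are independent and distributed as $x_{j^2+1}$. By (15), for large $j$ the probability that none is within $r$ of $x$ is at most $\exp(-c2^{j\epsilon/2}/j^2)$.

By (2), the probability that some output is farther than $r$ from the true iterate at the end of its block is at most $C2^jr^{-2}e^{-cj^2}$. Both bounds are summable in $j$. So almost surely, for all large $j$, some $t\in[2^j,2^{j+1}]$ satisfies $\|x_t-x\|\le2r$. This proves (B). ■

## 7. Discussions

The proof separates Examples 1 and 2 at Lemma 8. In dimension one, a scalar and its inverse cannot both expand, so a symmetric random product expands with probability at most $1/2$. Two oblique measurement directions raise this probability to $2/3$. Because this is proved with the step size as an indeterminate, the actual value of $\eta$ enters only through (9).

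The constants $\eta_0$ and $c_0$ come from compactness arguments, and we have not estimated them. The proof also uses noise in an essential way, since two values for the same measurement produce a translation. It covers every irreducible linear system in $d\ge2$ that contains two distinct parallel hyperplanes. For inconsistent systems without such a pair, we do not know whether the conclusion of Theorem 3 holds.
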